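# Mirrored Gaussians Yield a Short Proof of Intrinsic Privacy for PAVE Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware is a trained model published with a *specification*, which lets users find the model without seeing its training data. Lei, Wu, Tan and Zhou recently showed that the compact *Parameter Vector* (PAVE) specification is differentially private without added noise, provided that its covariance is stable. Their proof computes the Rényi divergence between multivariate Gaussians and then applies additivity, post-processing and a conversion lemma. In this paper, we prove the same theorem, with the same hypotheses and constants, from one pointwise inequality. In suitable coordinates, reversing the sign of the change between two neighbouring output densities $p$ and $q$ gives a third density $\tilde q$ with $p^2\le Kq\tilde q$, for an explicit constant $K$. Both privacy guarantees follow because $\tilde q$ has mass one. The proof computes no determinant and uses no divergence formula or tail bound. We also record that the Rényi constant is attained, that two hypotheses can be dropped, and that the risk added by the specification can be bounded directly.

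## 1 Introduction

To reuse a model, one must first find it, preferably without anyone handing over raw data. The learnware paradigm [Zhou, 2016; Zhou and Tan, 2024] supports this by attaching a searchable specification to each model. Since the specification is computed from private records and then published, its privacy needs a proof, and ideally one that a developer can check in full.

The PAVE specification [Shi *et al.*, 2026] describes a model by a low-rank summary of the parameter change made in fine-tuning. Lei *et al.* [2026] observed that its compact form is a Gaussian sketch. Their main theorem (Theorem 3.5 there) states that the sketch satisfies Rényi and approximate differential privacy (DP) if the random factor stays secret and one record changes the covariance only slightly.

Their proof follows the standard route for Gaussian sketches. It obtains an exact divergence formula, rewrites its determinants through eigenvalues, bounds the result, sums over columns, and converts one privacy notion into the other. The formula and the conversion can be quoted [Gil *et al.*, 2013; Mironov, 2017], but they contain most of the work.

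In this work, we show that neither is needed. The main contributions are the following:

- We give a self-contained proof of the full theorem in three short steps (Section 7.2). It uses the spectral theorem, basic properties of Gaussian vectors, and the identity $(1+t)(1-t)=1-t^2$.
- We read off from the proof that the Rényi constant is optimal, and that the common-subspace and positive-definiteness hypotheses are unnecessary.
- We deduce a bound on disclosure and amplification risk that tends to zero with the stability parameter.

## 2 Preliminaries and Methodology

This section recalls the release model and the privacy risks of Lei *et al.* [2026].

### 2.1 Background of Compact PAVE Specifications

PAVE writes a weight update as $\mathbf B\mathbf A$, where $\mathbf A$ is random and frozen and $\mathbf B$ is learned. In the compact regime, the only published object is

$$\mathcal M_{\mathbf B}(D)=\mathbf U\mathbf H(D)\mathbf A^\top. \tag{1}$$

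Here $\mathbf U\in\mathbb R^{d\times k}$ is fixed and public, with $\mathbf U^\top\mathbf U=\mathbf I_k$. The query $\mathbf H(D)\in\mathbb R^{k\times m}$ is determined by the dataset $D$. The matrix $\mathbf A\in\mathbb R^{r\times m}$ has i.i.d. $\mathcal N(0,1/r)$ entries, is drawn independently of $D$, and is kept secret.

We write $D\sim D'$ when $D'$ arises from $D$ by replacing one record. Put $\mathbf\Sigma_D=\mathbf H(D)\mathbf H(D)^\top$. *Covariance stability* with parameter $\gamma\in(0,1)$ means that

$$(1-\gamma)\mathbf\Sigma_{D'}\preceq\mathbf\Sigma_D\preceq(1+\gamma)\mathbf\Sigma_{D'}\qquad\text{for all }D\sim D'. \tag{2}$$

### 2.2 Formalization of Privacy Concerns

For a view $V$, let $\mathrm{Adv}^\star(V;D,D')$ be the largest difference between the acceptance probabilities of a test on $V(D)$ and on $V(D')$. This equals the total variation distance between the two laws. The risk that a specification $R$ adds to $V$ is

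$$\mathrm{Risk}(V;R)=\sup_{D\sim D'}\big[\mathrm{Adv}^\star((V,R);D,D')-\mathrm{Adv}^\star(V;D,D')\big]_+. \tag{3}$$

It is the *disclosure risk* when $V$ is side information, and the *amplification risk* when $V$ is the released model.

## 3 DP Guarantees for PAVE Specifications

In this section, we state the theorem and explain the idea of the proof. We begin with the two privacy notions [Dwork *et al.*, 2006; Mironov, 2017].

**Definition 3.1** (Differential privacy)**.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all $D\sim D'$ and all events $E$.*

**Definition 3.2** (Rényi differential privacy of order two)**.** *A mechanism is $(2,\rho)$-RDP if, for all $D\sim D'$, its output laws $P$ on $D$ and $Q$ on $D'$ satisfy $P\ll Q$ and $D_2(P\|Q)\triangleq\log\int(dP/dQ)^2\,dQ\le\rho$.*

**From a Gaussian to its mirror image.** For $|t|<1$, let

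$$\phi_t(x)=\sqrt{\frac{1+t}{2\pi}}\;e^{-(1+t)x^2/2}$$

be the centered normal density of variance $1/(1+t)$. We call $\phi_{-t}$ its *mirror*. In the product of the two, $t$ cancels from the exponent:

$$\phi_t(x)\,\phi_{-t}(x)=\sqrt{1-t^2}\;\phi_0(x)^2. \tag{4}$$

In a suitable basis, the release has $rk$ independent coordinates. Each has density $\phi_0$ under $D$, and some density $\phi_t$ with $|t|\le\gamma$ under $D'$. Multiplying $rk$ copies of Eq. (4) produces the constant

$$K\triangleq(1-\gamma^2)^{-rk/2}, \tag{5}$$

which governs both guarantees.

**Theorem 3.3** (Intrinsic DP; Lei *et al.*, 2026, Theorem 3.5)**.** *Suppose that the matrices $\mathbf\Sigma_D$ are positive definite and satisfy Eq. (2). Then the mechanism in Eq. (1) is $(2,\rho_2)$-RDP with*

$$\rho_2\le\frac{rk}{2}\log\frac1{1-\gamma^2}\le\frac{rk\gamma^2}{2(1-\gamma^2)}. \tag{6}$$

*For every $\delta\in(0,1)$, it is also $(\varepsilon,\delta)$-DP with*

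$$\varepsilon=\frac{rk}{2}\log\frac1{1-\gamma^2}+\log\frac1\delta\le\frac{rk\gamma^2}{2(1-\gamma^2)}+\log\frac1\delta. \tag{7}$$

**Remark 3.4.** *Both the original proof and ours identify the release as Gaussian and use the spectral theorem once. Table 1 compares the remaining work. The main saving comes from diagonalizing first, standardizing the law under $D$, and measuring the change in inverse variance. The stability hypothesis then reads $|t|\le\gamma$, which is unchanged by $t\mapsto-t$. The mirror is therefore automatically a probability density, and there is no integral to evaluate or test for convergence.*

| Task | Lei *et al.* [2026] | This paper |
|---|---|---|
| Compare two Gaussians | $k$-dimensional integral, convergence condition, determinant identities (Lemma 7.4) | Eq. (4) |
| Handle $r$ columns | Additivity of Rényi divergence | One product over all coordinates |
| Handle $\mathbf U$ | Data-processing inequality (Lemma 7.2) | Part of the choice of coordinates |
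| Obtain $(\varepsilon,\delta)$-DP | Privacy-loss variable, event splitting, Markov's inequality (Lemma 7.1) | $\sqrt{ab}\le a+b$ |

Table 1: The steps in which the two proofs differ.

The proof looks at one neighbouring pair at a time, and its Rényi bound loses nothing except in the estimate $|t|\le\gamma$. This has two consequences.

**Proposition 3.5** (Sharpness and weaker hypotheses)**.**

*(a) For all $r$, $k$ and $\gamma$, some mechanism covered by Theorem 3.3 has $D_2=\log K$ on a neighbouring pair.*

*(b) Let $\mathbf F(D)\in\mathbb R^{d\times m}$ be any query of rank at most $k$. If the possibly singular matrices $\mathbf F(D)\mathbf F(D)^\top$ satisfy Eq. (2), then $\mathbf F(D)\mathbf A^\top$ has both guarantees of Theorem 3.3.*

## 4 Risk Analysis

We now turn to the risks of Section 2.2. Lei *et al.* [2026] bound both by $e^\varepsilon-1+\delta$ when the specification is conditionally $(\varepsilon,\delta)$-DP given the baseline view. With the $\varepsilon$ of Eq. (7), this margin is $K/\delta-1+\delta$. That exceeds one for every $\delta\in(0,1)$, whereas a risk is at most one. The standard comparison between total variation and $\chi^2$-divergence gives an informative bound from Eq. (6) instead.

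**Corollary 4.1** (Disclosure and amplification risk)**.** *In the setting of Theorem 3.3, let $R=\mathcal M_{\mathbf B}(D)$. If $V(D)$ is independent of $\mathbf A$ for each fixed $D$, then*

$$\mathrm{Risk}(V;R)\le\tfrac12\sqrt{K-1}. \tag{8}$$

When $rk\gamma^2$ is small, the bound is about $\gamma\sqrt{rk/8}$. For $r=8$, $k=16$ and $\gamma=0.01$, it is below $0.041$. The view $V$ may depend on the data and need not be private. A model built from the same secret $\mathbf A$ is not covered.

## 5 Related Work

Theorem 3.3, the sketch model of PAVE and the two risks are due to Lei *et al.* [2026]. Theirs is the only earlier proof of this exact statement that we know. Differential privacy of Gaussian sketches goes back to Blocki *et al.* [2012], and Alabi *et al.* [2022] study the release of Gaussian samples from a stable covariance estimate. The recent Rényi analyses of Lev *et al.* [2025] and Maciazek [2026] take the same route as Lei *et al.*: a closed form for the Gaussian divergence, as tabulated by Gil *et al.* [2013], followed by a conversion theorem.

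The ingredients of our argument are classical. The closest idea is that of Nielsen and Nock [2014]. They compute $\chi^2$-divergences in exponential families by recognizing $p_\theta^2/p_{\theta'}$ as a multiple of $p_{2\theta-\theta'}$, and Eq. (4) is a scalar Gaussian instance of this. Standardizing one Gaussian while diagonalizing another is also standard, and is used for privacy by Lu *et al.* [2023]. Our contribution is to combine the two so that covariance stability becomes one pointwise inequality, which gives both conclusions with no divergence formula in between.

Finally, the general conversion from RDP to DP appears in Mironov [2017]. It was sharpened by Balle *et al.* [2020], Asoodeh *et al.* [2020] and Canonne *et al.* [2020], the last of whom also argue pointwise. Our final step is an elementary order-two form of this conversion. Using $\sqrt{ab}\le a/4+b$ there gives $e^\varepsilon=\max\{1,K/(4\delta)\}$, which recovers the order-two constant of Balle *et al.* and Canonne *et al.*

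## 6 Concluding Remarks

The intrinsic privacy of compact PAVE specifications rests on one fact: each output density is at most $\sqrt K$ times the geometric mean of a neighbouring density and its mirror. This also explains the constant, since the factors $1+\gamma$ and $1-\gamma$ come from normalizing a Gaussian and its mirror. As in the original theorem, $\mathbf A$ must stay secret and the query must not depend on it.

## Ethical Statement

This work is theoretical and uses no personal data. Its guarantees apply to a deployed system only if the release model and covariance stability hold there.

## 7 Proofs

Section 7.2 contains the entire proof of the main theorem. Section 7.3 proves the additional consequences, which the main proof does not use.

### 7.1 Notation

The index $i$ runs over $1,\dots,k$ and $j$ runs over $1,\dots,r$. The columns of $\sqrt r\,\mathbf A^\top$ are denoted by $\mathbf g_j$; they are independent standard Gaussian vectors in $\mathbb R^m$. The density $\phi_t$ and the constant $K$ are as in Section 3.

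### 7.2 Proof of the Intrinsic DP Guarantee

*Proof of Theorem 3.3.* Fix an ordered pair $D\sim D'$.

**Step 1: Choose coordinates.** By the spectral theorem in the inner product defined by $\mathbf\Sigma_D$, there is a basis $\mathbf v_1,\dots,\mathbf v_k$ of $\mathbb R^k$ that is orthonormal for $\mathbf\Sigma_D$ and orthogonal for $\mathbf\Sigma_{D'}$. Write the positive number $\mathbf v_i^\top\mathbf\Sigma_{D'}\mathbf v_i$ as $1/(1+t_i)$. Evaluating Eq. (2) at $\mathbf v_i$ gives $1-\gamma\le1+t_i\le1+\gamma$, so $|t_i|\le\gamma$.

Describe an output with columns $\mathbf b_j$ by the numbers $x_{ij}=\sqrt r\,\mathbf v_i^\top\mathbf U^\top\mathbf b_j$. The columns lie in the range of $\mathbf U$, so this is an invertible relabelling of the outputs and affects neither privacy definition.

On a dataset $S\in\{D,D'\}$, we have $x_{ij}=\mathbf v_i^\top\mathbf H(S)\mathbf g_j$. These variables are centered and jointly Gaussian. They are uncorrelated, because the $\mathbf g_j$ are independent and the $\mathbf v_i$ are orthogonal for $\mathbf\Sigma_S$. Hence they are independent, with variance $1$ under $D$ and $1/(1+t_i)$ under $D'$.

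**Step 2: Flip the signs.** The output densities under $D$ and $D'$ are therefore the first two of the three probability densities

$$p=\prod_{i,j}\phi_0(x_{ij}),\qquad q=\prod_{i,j}\phi_{t_i}(x_{ij}),\qquad \tilde q=\prod_{i,j}\phi_{-t_i}(x_{ij}).$$

Multiplying the identity $\phi_0^2=(1-t_i^2)^{-1/2}\phi_{t_i}\phi_{-t_i}$ of Eq. (4) over all $i,j$ gives

$$p^2=q\,\tilde q\,\prod_i(1-t_i^2)^{-r/2}\le K\,q\,\tilde q. \tag{9}$$

**Step 3: Integrate.** By Eq. (9) and $\sqrt{ab}\le a+b$,

$$\frac{p^2}{q}\le K\tilde q\qquad\text{and}\qquad p\le\sqrt{\frac K\delta\,q\cdot\delta\tilde q}\le\frac K\delta\,q+\delta\tilde q.$$

Integrate the first inequality over the whole space and the second over an event $E$. Since $\tilde q$ has mass one, the output laws $P$ and $Q$ satisfy

$$D_2(P\|Q)\le\log K\qquad\text{and}\qquad P(E)\le\frac K\delta\,Q(E)+\delta.$$

These are the guarantees in Eqs. (6) and (7). The rightmost bounds there follow from $\log u\le u-1$ at $u=1/(1-\gamma^2)$. □

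### 7.3 Proofs of Additional Consequences

*Proof of Proposition 3.5.* (a) Let a dataset consist of one bit $z$. Take $d=m=k$, $\mathbf U=\mathbf I_k$ and $\mathbf H(z)=\sqrt{1+\gamma z}\,\mathbf I_k$. Eq. (2) holds in both orders, since $1+\gamma$ and $1/(1+\gamma)$ both lie in $[1-\gamma,1+\gamma]$. For $D=\{1\}$ and $D'=\{0\}$, every $t_i$ equals $\gamma$. Eq. (9) is then an equality, so $\int p^2/q=K$.

(b) Fix $D\sim D'$. Stability implies that $\mathbf F(D)^\top\mathbf y=\mathbf 0$ if and only if $\mathbf F(D')^\top\mathbf y=\mathbf 0$. The two queries therefore have the same column space, of some dimension $k'\le k$. If $k'=0$, both outputs are zero and there is nothing to prove.

Otherwise, let the columns of $\mathbf U$ be an orthonormal basis of this space, and put $\mathbf H(S)=\mathbf U^\top\mathbf F(S)$ for $S\in\{D,D'\}$. Then $\mathbf F(S)=\mathbf U\mathbf H(S)$, and the matrices $\mathbf H(S)\mathbf H(S)^\top$ are positive definite and satisfy Eq. (2). Section 7.2 uses only this pair, so it applies with $k'$ in place of $k$. This replacement does not increase $K$. □

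*Proof of Corollary 4.1.* Fix $D\sim D'$ and keep the notation of Section 7.2. By the Cauchy–Schwarz inequality,

$$2\,\mathrm{TV}(P,Q)=\int|p-q|\le\Big(\int\frac{(p-q)^2}{q}\Big)^{1/2}=\Big(\int\frac{p^2}{q}-1\Big)^{1/2}\le\sqrt{K-1}.$$

Let $\mu$ and $\mu'$ be the laws of $V(D)$ and $V(D')$. By independence, the joint views have laws $\mu\otimes P$ and $\mu'\otimes Q$. The triangle inequality through $\mu'\otimes P$ gives

$$\mathrm{TV}(\mu\otimes P,\mu'\otimes Q)\le\mathrm{TV}(\mu,\mu')+\mathrm{TV}(P,Q).$$

Subtracting $\mathrm{TV}(\mu,\mu')$ and taking the supremum over neighbouring pairs proves Eq. (8). □
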